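# Efficient Estimation of Density Weighted Average Derivatives in Piecewise Smooth Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the density weighted average derivative need more smoothness as the number of regressors grows, and one kink or cusp in the density can destroy their parametric rate. Schafgans and Zinde-Walsh observed that a linear combination of estimators could restore that rate if the biases were known. We construct weights from the data that restore it. We assume a bounded density $f$, a bounded conditional variance and a Lipschitz regression function. Suppose that both functions are piecewise smooth, with power singularities of unknown orders along unknown analytic sets, and satisfy a tail condition. Then, in every dimension and at each fixed distribution, our estimator is root-$N$ normal and efficient provided that $f^{3/2}$ has a square integrable gradient. With normal errors this is exactly the condition for a finite efficiency bound. When it fails, for instance because $f$ jumps, the same estimator converges at rate $N^{-1/2+\epsilon}$ for every $\epsilon>0$. The main tool is an oracle inequality for the joint choice of weights and bandwidth, which needs the gradient condition but not piecewise smoothness. We also show that the weights must depend on the data. With seven or more regressors, no nonrandom combination of compactly supported kernels at small bandwidths is root-$N$ consistent throughout the class on which our estimator is efficient.

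**Keywords:** Density weighted average derivative, combined estimator, unknown smoothness, oracle inequality, resolution of singularities.

**JEL Classification:** C14.

## 1. Introduction

Average derivatives of a conditional mean summarize marginal effects, and they identify the coefficients of single index models up to scale. The density weighted estimator of Powell, Stock and Stoker (1989), hereafter PSS, is particularly convenient because it has no random denominator. Similar density weighted averages estimate the coefficients of partially linear models.

The asymptotic theory of these estimators is extensive. Härdle and Stoker (1989) treated the unweighted derivative, Newey and Stoker (1993) studied efficiency, and Powell and Stoker (1996) derived optimal bandwidths. Newey, Hsieh and Robins (2004) reduced the bias with twicing kernels. Cattaneo, Crump and Jansson (2014) and Cattaneo, Farrell, Jansson and Masini (2023) developed approximations that remain valid for small bandwidths. In this work the parametric rate rests on a number of derivatives that grows with the number $k$ of regressors. For closely related functionals, some such requirement is unavoidable over entire Hölder balls (Bickel and Ritov, 1988).

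Schafgans and Zinde-Walsh (2007), hereafter SZW, asked what can be done when the density is less smooth and its smoothness is unknown. If the bias at bandwidth $h$ has order $h^v$ with $v<(k+2)/2$, the best rate is $N^{-2v/(2v+k+2)}$. Following Kotlyarova and Zinde-Walsh (2006), they proposed to combine several estimators with weights that minimize an estimated mean squared error. In a hypothetical example they showed that a combination can converge at the parametric rate although none of its members does. The weights in that example depend on the unknown biases.

Making the example feasible requires cancelling many terms of the bias, whose number and orders are unknown. Generalized jackknife and ensemble methods remove terms of known orders (Cattaneo, Crump and Jansson, 2013; Sricharan, Wei and Hero, 2013). Kotlyarova, Schafgans and Zinde-Walsh (2011) estimate the leading order and show that a combination can improve on the optimal kernel and bandwidth. Bibaut and van der Laan (2017) estimate the leading order to choose a bandwidth. Giné and Nickl (2008) select the bandwidth adaptively for the integrated squared density. To our knowledge, none of these methods has been shown to restore the parametric rate in all dimensions under singularities of unknown order.

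We obtain three main results.

* Theorem 1 is an oracle inequality, valid when $f^{3/2}$ has a square integrable gradient. Up to a power of $\log N$, a feasible combined estimator attains the best bias-plus-standard-deviation bound among all bandwidths and all combinations with weights of moderate norm. The bias is measured by its maximum over smaller bandwidths. One version of the estimator competes in this sense with every compactly supported Lipschitz radial kernel.
* Theorem 2 shows that, under the same gradient condition, the estimator is efficient in every piecewise smooth model, as defined in Section 2, and in every dimension. Without the gradient condition it is within a factor $N^\epsilon$ of the parametric rate. The estimator never locates a singularity or estimates an exponent.
* Theorem 4 shows that nonrandom weights cannot do this. On a one-parameter family of piecewise smooth densities their rate exponent is at most $\frac2\pi\arccos\frac{3k+6}{3k+16}$. This is below $1/2$ for $k\ge7$ and tends to zero as $k$ grows.

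Theorem 3 carries the construction over to the partially linear model, where jumps do not affect the rate at all.

Several of our tools come from elsewhere. The bandwidth rule is of the type introduced by Lepski (1990). Comparing two filters through their composition is an idea of Goldenshluger and Lepski (2008) and Juditsky and Nemirovski (2009); see also Ostrovskii (2024). We apply it on the scale of bandwidths. Our weights resemble those used to accelerate sequences with unknown geometric transients (Shanks, 1955; Scieur, d'Aspremont and Bach, 2016). The bias expansion follows the method of Atiyah (1970) and Jeanquartier (1970). Theorem 4 uses the two-constants principle of complex analysis, and a similar exponent appears in a deterministic extrapolation problem solved by Brown and Grabovsky (2024).

Section 2 states the assumptions. Section 3 defines the estimator and gives its properties. Section 4 treats nonrandom weights, and Section 5 concludes. Proofs are in the Appendix.

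## 2. Set-up and assumptions

We observe a random sample $z_i=(y_i,x_i)$, $i=1,\dots,N$, with $N\ge3$, from
$$y=g(x)+\varepsilon,\qquad E(\varepsilon|x)=0,$$
where $x\in R^k$ has density $f$. A prime denotes a gradient and $|\cdot|$ the Euclidean norm. Put $D=k+2$ and $L=\log N$. The parameter of interest is
$$\delta_0=E\big(f(x)g'(x)\big).$$

**Assumption 1.** *For some $M<\infty$, $f\le M$, $E(\varepsilon^2|x)\le M$, and $g$ is Lipschitz on $R^k$ with constant $M$.*

**Assumption 2.** *The kernel $K$ is even, infinitely differentiable and supported in the unit ball, and $\int K=1$.*

The kernel need not have high order, and $f$ need not vanish at the boundary of its support. The PSS estimator is
$$\hat\delta_N(K,h)=\binom N2^{-1}\sum_{i<j}U_h(z_i,z_j),\qquad U_h(z_i,z_j)=-\frac{y_i-y_j}{h^{k+1}}\,K'\Big(\frac{x_i-x_j}{h}\Big).\tag{1}$$
Write $b(h)=E\hat\delta_N(K,h)-\delta_0$ and $\psi_h(z_1)=E\big(U_h(z_1,z_2)|z_1\big)$. For $h\le1$ we have $E|U_h|^2\le Ch^{-D}$, so the Hoeffding decomposition gives
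$$\hat\delta_N(K,h)=\delta_0+b(h)+\frac2N\sum_{i}\big(\psi_h(z_i)-E\psi_h\big)+Q_N(h),\qquad E|Q_N(h)|^2\le CN^{-2}h^{-D}.\tag{2}$$

We call $f$ *regular* if $f^{3/2}$ has a weak gradient in $L^2(R^k)$. In that case set $f'=\frac23f^{-1/2}(f^{3/2})'$ on $\{f>0\}$, so that $E|f'(x)|^2<\infty$, and define
$$\psi(z)=f(x)g'(x)-\varepsilon f'(x),\qquad \Sigma=4\,Var(\psi).$$
We call an estimator $\tilde\delta_N$ *efficient* if
$$\tilde\delta_N-\delta_0=\frac2N\sum_i\big(\psi(z_i)-\delta_0\big)+o_p(N^{-1/2}).\tag{3}$$
This is the representation that PSS obtain for smooth densities, and it implies $\sqrt N(\tilde\delta_N-\delta_0)\xrightarrow{d}N(0,\Sigma)$. The Remark after Lemma 1 checks, for normal errors, that $\Sigma$ is the efficiency bound at every regular density.

We next describe the permitted failures of smoothness. For $\alpha\ge0$ let $t_+^\alpha$ equal $t^\alpha$ when $t>0$ and $0$ otherwise. In particular $t_+^0$ is an indicator.

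**Definition.** *A family $(f;g_1,\dots,g_s)$ is piecewise smooth if the following two conditions hold.*

*(a) Every point of $R^k$ has an open neighbourhood $O$, a $C^\infty$ diffeomorphism $\chi$ of $O$ onto an open subset of $R^k$, real analytic functions $p_1,\dots,p_m$ on $\chi(O)$, and real numbers $\alpha_1,\dots,\alpha_m\ge0$, such that each member of the family equals*
$$\phi\big(x,\;p_1(\chi(x))_+^{\alpha_1},\dots,p_m(\chi(x))_+^{\alpha_m}\big)$$
*almost everywhere on $O$, for some $\phi\in C^\infty(O\times R^m)$.*

*(b) Outside a compact set, either $f=0$, or each member is a finite sum of terms $\phi(x)\prod_jp_j(x)_+^{\alpha_j}$ with polynomials $p_j$ and exponents $\alpha_j\geq 0$. For $f$ the factors $\phi$ are Schwartz functions. For the other members they are smooth, and they and all their derivatives grow at most polynomially.*

**Assumption 3.** *The pair $(f;g)$ is piecewise smooth.*

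The density may therefore have jumps, kinks, cusps and conical points. The singular sets may be curved, may cross or touch, and may themselves be singular. Examples include products of normal, Laplace, uniform, triangular, bounded beta and bounded gamma densities, together with their affine transformations, their finite mixtures and their truncations by polynomial inequalities. None of the objects in the Definition is known to the researcher.

## 3. The combined density weighted estimator

Let the set of bandwidths $\mathcal H$ be either the dyadic grid $\{1,\frac12,\frac14,\dots\}$ or the interval $(0,1]$. All results hold for both choices unless stated otherwise. Let $\nu$ be the probability measure on $\mathcal H$ with $\nu((0,s])=s^D$ for $s\in\mathcal H$. It satisfies
$$\int\Phi(hs)\,\nu(ds)=h^{-D}\int_{r\le h}\Phi(r)\,\nu(dr),\qquad h\in\mathcal H.\tag{4}$$
The admissible weights are $\mathcal A=\{a\in L^2(\nu):\int a\,d\nu=1\}$, and $\|a\|$ denotes the $L^2(\nu)$ norm. For a bounded function $Y$ on $\mathcal H$ define
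$$T_aY(h)=\int a(s)\,Y(hs)\,\nu(ds).$$
The operators $T_a$ preserve constants and commute with one another.

Take $Y(h)=\hat\delta_N(K,h)$. Then $T_aY(h)$ is a linear combination of PSS estimators with bandwidths at most $h$. Its bias is $T_ab(h)$, and we write
$$B(a,h)=\sup\{|T_ab(r)|:\ r\in\mathcal H,\ r\le h\}.$$

Like SZW, we minimize a quadratic proxy for the trace of the mean squared error:
$$\hat S(a,h)=\int\big|T_aY(h)-T_aY(hs)\big|^2\,\nu(ds)+\lambda^2h^{-D}\|a\|^2,\qquad \hat a_h=\arg\min_{a\in\mathcal A}\hat S(a,h).\tag{5}$$
The first term compares a combination with *the same combination* at smaller bandwidths. It does not rely on any individual estimator being nearly unbiased. Given a dyadic $h_0$, put
$$\hat h=\max\big\{\text{dyadic }h\le h_0:\ \hat S(\hat a_h,h)\le L^2\lambda^2h^{-D}\big\},\qquad \hat\delta_N^*=T_{\hat a_{\hat h}}Y(\hat h).\tag{6}$$

The first term of (5) equals $\langle a,H_ha\rangle$ for a bounded nonnegative operator $H_h$ on $L^2(\nu)$. Hence $\hat a_h$ is proportional to $(H_h+\lambda^2h^{-D})^{-1}1$. Since $Y(r)=0$ for $r\le\min_{i\ne j}|x_i-x_j|$, the weight $a\equiv1$ meets the bound in (6) for small $h$, so $\hat h$ exists almost surely. For the same reason, on the dyadic grid (5) reduces to a linear system of size $O_p(\log N)$.

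It remains to fix $\lambda$ and $h_0$. Let $h_1=N^{-1/D}$ and
$$\hat V=\frac1N\sum_i\Big|\frac1{(N-1)h_1^{k+1}}\sum_{j\ne i}K'\Big(\frac{x_i-x_j}{h_1}\Big)\Big|^2.$$

* If $\hat V\le\sqrt L$, we use the *standard tuning*: $\lambda=L^2/N$, and $h_0$ is the largest dyadic $h\le1$ with $Nh^D\le L^8$.
* Otherwise we use the *conservative tuning*: $\lambda=L^2/\sqrt N$ and $h_0=1$.

Our first theorem does not use Assumption 3. Let $\mathcal P(M)$ be the set of distributions that satisfy Assumption 1 and have a regular density with $\|(f^{3/2})'\|_2\le M$.

**Theorem 1.** *Let Assumption 2 hold. There is a constant $C=C(k,K,M)$ such that, for every distribution in $\mathcal P(M)$, statements (a) and (b) hold on an event of probability at least $1-CL^{-1/2}$.*

*(a) For all $h\in\mathcal H$ and all $a\in\mathcal A$ with $\|a\|\le L/5$,*
$$|\hat\delta_N^*-\delta_0|\le CL^3\Big\{B(a,h)+\|a\|\big(N^{-1/2}+N^{-1}h^{-D/2}\big)\Big\}.$$

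*(b) Suppose that $\mathcal H=(0,1]$ and $K$ is radial. For all $h\le1$ and all Lipschitz radial kernels $\tilde K$ supported in the unit ball, with $\int\tilde K=1$ and $\|\tilde K'\|_2\le L/5$,*
$$|\hat\delta_N^*-\delta_0|\le CL^3\Big\{\sup_{r\le h}\big|E\hat\delta_N(\tilde K,r)-\delta_0\big|+\|\tilde K'\|_2\big(N^{-1/2}+N^{-1}h^{-D/2}\big)\Big\}.$$

*In addition:*

*(c) Fix $\eta>0$ and $\gamma>D/2$. The estimator $\hat\delta_N^*$ satisfies (3) uniformly over the distributions in $\mathcal P(M)$ for which there is an $a\in\mathcal A$ with*
$$\|a\|\le M,\qquad B(a,h)\le Mh^\gamma,\qquad E|\psi_h-\psi|^2\le Mh^\eta\qquad\text{for all }h\in\mathcal H.$$

*Proof.* See Appendix.

For a fixed kernel, the second term in braces is the usual order of the standard deviation. Thus if any fixed competitor in (a) or (b) has bias $O(h^v)$, then $\hat\delta_N^*$ attains the rate $N^{-1/2}+N^{-2v/(2v+D)}$ up to the factor $L^3$. Neither $v$ nor the competitor has to be known. The maximum over smaller bandwidths means that we do not compete with cancellations that occur at one bandwidth only.

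In (c) the weights $a$ may depend on the distribution. We show in the Appendix that Assumption 3 always supplies such weights. Indeed, for every $\gamma$ the bias has a finite expansion
$$b(h)=\sum_lc_l\,h^{v_l}(\log h)^{m_l}+O(h^\gamma),\qquad v_l>0,$$
and one operator $T_a$ annihilates the whole sum. This leads to our main result.

**Theorem 2.** *Let Assumptions 1–3 hold, with any $k\ge1$.*

*(a) If $f$ is regular, then $\hat\delta_N^*$ is efficient. In particular,*
$$\sqrt N(\hat\delta_N^*-\delta_0)\xrightarrow{d}N(0,\Sigma).$$

*(b) If $f$ is not regular, then $\hat\delta_N^*-\delta_0=O_p(N^{-1/2+\epsilon})$ for every $\epsilon>0$.*

*(c) Suppose that $f$ is not regular and that $\varepsilon$ is standard normal and independent of $x$. For every $c>0$ there is a $\varphi\in C_c^\infty(R^k)$ with the following property. For every $N$ and every estimator, the estimation error exceeds $c/\sqrt N$ with probability at least $1/4$ under one of the regression functions $g$ and $g+\varphi/\sqrt N$.*

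*Proof.* See Appendix.

In piecewise smooth models with normal errors, the estimator is therefore efficient whenever any estimator can be locally uniformly root-$N$ consistent.

Inference in case (a) can use the PSS variance estimator. Let $\hat\psi_i=(N-1)^{-1}\sum_{j\ne i}U_h(z_i,z_j)$ with $h\to0$ and $Nh^D\to\infty$. By Lemma 1,
$$E|\hat\psi_i-\psi(z_i)|^2\le C(Nh^D)^{-1}+2E|\psi_h-\psi|^2\to0,$$
so four times the sample covariance of the $\hat\psi_i$ is consistent for $\Sigma$.

**Example.** Let the regressors be independent. The first, $x^{(1)}$, is gamma with shape $1+\alpha$, the others are normal, and $g(x)=x^{(1)}$. Put $v=2\alpha+1$ and suppose that $v$ is not an even integer. Near the origin, the density of $x_i-x_j$ contains a nonzero multiple of $|u^{(1)}|^v$. The first component of $b(h)$ therefore contains a nonzero multiple of
$$h^v\int|u^{(1)}|^vK(u)\,du.$$
The order of the kernel places no restriction on this absolute moment. If $\alpha=1$, $k=10$ and the moment is not zero, the root mean squared error of the PSS estimator is at best of order $N^{-1/3}$. The combined estimator is efficient for every $k$ and every $\alpha>1/3$. It has rate $N^{-1/2+\epsilon}$ for $0\le\alpha\le1/3$, which includes an exponential regressor.

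The method applies to other density weighted averages. For a further scalar variable $w$, consider $\theta_0=E\big(f(x)\,Cov(w,y|x)\big)$ and
$$\hat\theta_N(h)=\binom N2^{-1}\sum_{i<j}\frac{(w_i-w_j)(y_i-y_j)}{2h^k}\,K\Big(\frac{x_i-x_j}h\Big).$$
Define $\hat\theta_N^*$ by (5) and (6) with $Y=\hat\theta_N$, with $D$ replaced by $k$ throughout, and with the standard tuning.

**Theorem 3.** *Let Assumption 2 hold. Suppose that $f$ and $E(y^4+w^4|x)$ are bounded and that the family $\big(f;E(y|x),E(w|x),E(wy|x)\big)$ is piecewise smooth. Then, for any $k\geq 1$,*
$$\hat\theta_N^*-\theta_0=\frac1N\sum_i\Big\{f(x_i)\Big[\big(w_i-E(w|x_i)\big)\big(y_i-E(y|x_i)\big)+Cov(w,y|x_i)\Big]-2\theta_0\Big\}+o_p(N^{-1/2}).$$

*Proof.* See Appendix.

Neither continuity nor regularity is required here. In the partially linear model $E(y|w,x)=w^T\beta+\mu(x)$ of Robinson (1988),
$$\beta=\big[E\big(f\,Var(w|x)\big)\big]^{-1}E\big(f\,Cov(w,y|x)\big).$$
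If the matrix is nonsingular and Theorem 3 applies to each entry, the delta method gives a root-$N$ normal estimator of $\beta$. This holds in any dimension, even when $\mu$, $E(w|x)$ and $f$ all jump along unknown surfaces.

## 4. Nonrandom weights

One might hope to avoid data-dependent weights by cancelling, in advance, an increasingly fine grid of exponents. This section shows that no such scheme works in high dimensions.

Let $P_\alpha$ be the linear model
$$y=x^{(1)}+\varepsilon,\qquad f(x)\propto(1-|x|^2)_+^\alpha,$$
with $\varepsilon$ standard normal and independent of $x$. Assumptions 1 and 3 hold, and $f$ is regular exactly when $\alpha>1/3$. Consider estimators of the first component $\delta_0^{(1)}$ of the form
$$\tilde\delta_N=\binom N2^{-1}\sum_{i\ne j}\Lambda_N(x_i-x_j)\,y_i,\tag{7}$$
where $\Lambda_N$ is any nonrandom measurable real function that vanishes for $|u|>1/2$. This covers every nonrandom linear combination of PSS estimators with kernels supported in the unit ball and bandwidths at most $1/2$. The kernels may be asymmetric, and their number, orders and weights may change with $N$.

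**Theorem 4.** *Let $\alpha_0\ge0$. If an estimator of the form (7) satisfies $\tilde\delta_N-\delta_0^{(1)}=o_p(N^{-\rho})$ under $P_\alpha$ for each $\alpha>\alpha_0$, then*
$$\rho\le\frac2\pi\arccos\frac{k+2}{k+4+4\alpha_0}.$$
*In particular, if $k\ge7$, no estimator of the form (7) is root-$N$ consistent for all $\alpha>1/3$.*

*Proof.* See Appendix.

The theorem assumes no uniformity in $\alpha$ and no convergence of moments, so it compares directly with Theorem 2(a). For $\alpha_0=1/3$ the bound is about $0.48$ when $k=7$ and $0.33$ when $k=20$. For any fixed $\alpha_0$ it is of order $k^{-1/2}$. The exponent of $\hat\delta_N^*$ on the regular members of the family is $1/2$ for all $k$.

## 5. Conclusions

The gain that SZW exhibited with known biases can be obtained from the data. Under Assumptions 1–3, a combination of ordinary PSS estimators is efficient at every regular density and nearly root-$N$ consistent at every other one, whatever the dimension. With nonrandom weights the rate deteriorates as the dimension grows.

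Theorems 2 and 3 concern fixed distributions, and uniformity is asserted only as in Theorem 1. The weights that cancel the bias can have a large norm, so large samples may be needed. We have not optimized the powers of $\log N$ or studied finite sample performance. We do not know whether the bound in Theorem 4 is attained, or whether Theorem 2 extends to the unweighted average derivative.

## 6. Appendix

Theorem 1 rests on Lemmas 1–3. Theorems 2 and 3 also use Lemmas 4 and 5, and Theorem 4 uses Lemma 6. Constants $c,C>0$ may change from line to line.

From (1), $\psi_h(z)=q_h(x)-\varepsilon d_h(x)$, where
$$d_h(x)=\frac1h\int K'(u)f(x-hu)\,du,\qquad q_h(x)=-\int K'(u)\,\frac{g(x)-g(x-hu)}h\,f(x-hu)\,du.$$
Put $V(h)=\int|d_h|^2f$. We use the identities $\int K'=0$ and $\int K'(u)u^Tdu=-I$.

**Lemma 1.** *Let Assumptions 1 and 2 hold.*

*(a) $|q_h|\le C$ and $q_h\to fg'$ almost everywhere. Hence $b$ is bounded and $b(h)\to0$ as $h\to0$.*

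*(b) The following are equivalent:*

* *(i) $f$ is regular;*
* *(ii) $\liminf_{h\to0}V(h)<\infty$;*
* *(iii) for some $C$, $\big|\int f^2\varphi'\big|\le C\big(\int\varphi^2f\big)^{1/2}$ for all $\varphi\in C_c^\infty$.*

*(c) If $f$ is regular, then $V(h)\le C\|(f^{3/2})'\|_2^2$ and $\int|d_h-f'|^2f\to0$. Hence $E|\psi_h-\psi|^2$ tends to zero, and it is bounded uniformly in $h$ and over $\mathcal P(M)$.*

*Proof.* The bound in (a) is immediate. Convergence holds at every Lebesgue point of $f$ at which $g$ is differentiable. Since $b(h)=\int(q_h-fg')f$, dominated convergence completes (a).

For (c), let $F=f^{3/2}$ and
$$\vartheta(s,t)=\frac{s+\sqrt{st}}{s+\sqrt{st}+t}\in[0,1],\qquad\vartheta(0,0)=0.$$
Then $\sqrt s\,(t-s)=\vartheta(s,t)(t^{3/2}-s^{3/2})$, so
$$\sqrt{f(x)}\,d_h(x)=\int K'(u)\,\vartheta\big(f(x),f(x-hu)\big)\,\frac{F(x-hu)-F(x)}h\,du.$$
Fix $u$. The difference quotient has $L^2$ norm at most $|u|\,\|F'\|_2$ and converges to $-u^TF'$ in $L^2$. The factor $\vartheta$ converges to $2/3$ locally in measure on $\{f>0\}$, and $F'=0$ almost everywhere on $\{f=0\}$. The product therefore converges to $-\frac23u^TF'$ in $L^2$. Minkowski's inequality and dominated convergence in $u$ give the bound on $V$ and show that $\sqrt f\,d_h\to\frac23F'=\sqrt f\,f'$ in $L^2$. This proves (c), and also that (i) implies (ii).

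Applying (a) with $y=\varphi(x)$, and using that $K'$ is odd, gives
$$-2\int\varphi\,d_h\,f\to\int f^2\varphi'.\tag{A.1}$$
By the Cauchy–Schwarz inequality, (ii) implies (iii).

Under (iii), the Riesz representation theorem shows that $f^2$ has weak gradient $sf$ for a vector function $s$ with $\int|s|^2f<\infty$. As $\epsilon\to0$, the functions $(f^2+\epsilon)^{3/4}-\epsilon^{3/4}$ converge to $F$ in $L^2$. Their gradients are bounded in modulus by $|s|\sqrt f\in L^2$. Hence (i) holds. ■

**Remark.** Let $f$ be regular, and let $\varepsilon$ be standard normal and independent of $x$. Consider the paths $\big(f(1+t\xi),\,g+t\varphi\big)$, where $\varphi\in C_c^\infty$ and $\xi$ is a $C_c^\infty$ function minus its mean. The score is $\xi(x)+\varepsilon\varphi(x)$. By (A.1) and Lemma 1(c), the derivative of $\delta_0$ along the path is $2E\big(\psi\,(\xi+\varepsilon\varphi)\big)$. The components of $\psi-\delta_0$ lie in the closure of the linear space of these scores. So $2(\psi-\delta_0)$ is the efficient influence function.

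The next lemma is deterministic.

**Lemma 2.** *Let $Y=\theta+b+e$ on $\mathcal H$, where $\theta$ is a constant vector, $b$ and $e$ are bounded and measurable, and $Y$ vanishes near zero. Let $\hat\theta$ be the output of (5) and (6). Define*
$$Z(h)^2=\int_{r\le h}|e(r)|^2\big(1+D\log(1/r)\big)\,\nu(dr).$$
*If $h\le h_0$ is dyadic and $Z(h)\le\lambda$, then for every $a\in\mathcal A$ with $\|a\|\le L/5$,*
$$|\hat\theta-\theta|\le3\cdot2^{D/2}L\,\max\big\{B(a,h),\ \|a\|\lambda h^{-D/2}\big\}.$$

*Proof.* Write $\tau(r)=\lambda r^{-D/2}$. Suppose first that $B(a,h)\le\|a\|\tau(h)$.

By the Cauchy–Schwarz inequality and (4),
$$|T_ae(r)|^2\le\|a\|^2r^{-D}\int_{t\le r}|e(t)|^2\,\nu(dt).$$
In particular $|T_ae(h)|\le\|a\|\tau(h)$. For both choices of $\mathcal H$,
$$\int_{r\ge t}r^{-D}\,\nu(dr)\le1+D\log(1/t).\tag{A.2}$$
So (4) and Fubini's theorem give
$$\int|T_ae(hs)|^2\,\nu(ds)\le\|a\|^2h^{-D}Z(h)^2\le\|a\|^2\tau(h)^2.$$
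Adding the bias, we obtain
$$|T_aY(h)-\theta|\le2\|a\|\tau(h),\qquad\Big(\int|T_aY(hs)-\theta|^2\,\nu(ds)\Big)^{1/2}\le2\|a\|\tau(h).\tag{A.3}$$
Therefore $\hat S(a,h)\le17\|a\|^2\tau(h)^2\le L^2\tau(h)^2$, which implies $\hat h\ge h$.

Let $\hat a=\hat a_{\hat h}$ and $W=T_{\hat a}Y$, so that $\hat\theta=W(\hat h)$. By (6), $\|\hat a\|\le L$. By (4) and (6),
$$\int|W(\hat h)-W(hs)|^2\,\nu(ds)\le(\hat h/h)^D\int|W(\hat h)-W(\hat hs)|^2\,\nu(ds)\le L^2\tau(h)^2.$$
Since $\int a\,d\nu=1$, it follows that
$$|\hat\theta-T_aT_{\hat a}Y(h)|\le\|a\|L\tau(h).$$
Since $\int\hat a\,d\nu=1$, the second part of (A.3) gives
$$|T_{\hat a}T_aY(h)-\theta|\le2L\|a\|\tau(h).$$
The two operators commute, so $|\hat\theta-\theta|\le3L\|a\|\tau(h)$.

If instead $B(a,h)>\|a\|\tau(h)$, let $\bar h$ be the largest dyadic number with $\|a\|\tau(\bar h)\ge B(a,h)$. Then $\bar h<h$ and $\|a\|\tau(\bar h)\le2^{D/2}B(a,h)$. Both $Z$ and $B(a,\cdot)$ are nondecreasing, so the first case applies at $\bar h$. ■

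**Lemma 3.** *Let $f$ be bounded and let $Y=\theta_N+b+e$, where $|b|\le C$, $E|\theta_N|^2\le C$, and $Y(r)=0$ for $r\le\min_{i\ne j}|x_i-x_j|$. If $E|e(r)|^2\le A_1+A_2r^{-D}$ for $r\le h$, then*
$$P\big(Z(h)>\lambda\big)\le CN^{-1}+C\lambda^{-2}\big(LA_1h^D+L^2A_2+LN^{-3}\big).$$

*Proof.* The probability that two regressors lie within $N^{-3}$ of each other is at most $CN^{2-3k}\le C/N$. Outside this event, $|e(r)|\le|\theta_N|+C$ for $r<N^{-3}$, so that range contributes at most $CLN^{-3}$ to the expectation of $Z(h)^2$. On the remaining range $1+D\log(1/r)\le CL$, and (A.2) bounds the contribution by $C(LA_1h^D+L^2A_2)$. Markov's inequality finishes the proof. ■

**Proof of Theorem 1.** Given $x_i$, the inner average in $\hat V$ has mean $d_{h_1}(x_i)$ and total variance at most $C/(Nh_1^D)=C$. By Lemma 1(c), $E\hat V\le C$. The standard tuning is therefore used with probability at least $1-CL^{-1/2}$.

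Put $\theta_N=\delta_0+\frac2N\sum_i(\psi(z_i)-\delta_0)$ and $e=Y-\theta_N-b$. By (2),
$$E|e(r)|^2\le CN^{-1}E|\psi_r-\psi|^2+CN^{-2}r^{-D}.\tag{A.4}$$

(a) Apply Lemma 3 with $A_1=C/N$, $A_2=C/N^2$ and $\lambda=L^2/N$. It gives $Z(h_1)\le\lambda$ with probability at least $1-CL^{-2}$. By Chebyshev's inequality, $|\theta_N-\delta_0|\le LN^{-1/2}$ with probability at least $1-CL^{-2}$. Work on the intersection of these two events with the event that the standard tuning is used.

Given $h$, let $\bar h$ be the largest dyadic number not exceeding $\min(h,h_1)$. Then $\bar h\le h_0$, $B(a,\bar h)\le B(a,h)$, and
$$\lambda\bar h^{-D/2}\le CL^2\big(N^{-1/2}+N^{-1}h^{-D/2}\big).$$
Lemma 2 at $\bar h$ proves (a).

(b) Let $\omega_k$ be the volume of the unit ball. Define
$$\Phi(u)=\int\big(g(x)-g(x-u)\big)f(x)f(x-u)\,dx,\qquad m(r)=\frac1{\omega_kr}\int_{|u|=1}u\,\Phi(ru)\,dS(u),$$
where $dS$ is surface measure. The function $m$ is bounded because $|\Phi(u)|\le M^2|u|$.

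Write $\tilde K(u)=\kappa(|u|)$, and let $\dot\kappa$ be the derivative of $\kappa$. In polar coordinates,
$$E\hat\delta_N(\tilde K,h)=-\frac1h\int\tilde K'(u)\Phi(hu)\,du=T_{a[\tilde K]}m(h),\qquad a[\tilde K](s)=-\frac{\omega_k\,\dot\kappa(s)}{Ds}.$$
Integration by parts gives $\int a[\tilde K]\,d\nu=\int\tilde K=1$. Direct calculation gives
$$\|a[\tilde K]\|^2=\frac{\omega_k}{kD}\|\tilde K'\|_2^2\le\|\tilde K'\|_2^2.$$
The same representation holds for $K$. If $\tilde b$ is the bias for the kernel $\tilde K$, commutativity yields
$$T_{a[\tilde K]}b=T_{a[\tilde K]}T_{a[K]}(m-\delta_0)=T_{a[K]}\tilde b.$$
Hence $B(a[\tilde K],h)\le\|a[K]\|\sup_{r\le h}|\tilde b(r)|$, and (b) follows from (a).

(c) For large $N$, $h_0^D$ is of exact order $L^8/N$. By (A.4) and Lemma 3,
$$P\big(Z(h_0)>L^2/N\big)\le C\big(L^5h_0^\eta+L^{-2}\big)\to0.$$
By Lemma 2, with probability tending to one,
$$|\hat\delta_N^*-\theta_N|\le CL\big(h_0^\gamma+L^2N^{-1}h_0^{-D/2}\big)=O\big(N^{-1/2}L^{-1}\big),$$
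because $\gamma>D/2$. All the bounds are uniform over the stated class. ■

We say that a function $J$ on $(0,1]$ *has an expansion* if, for every $\gamma>0$, there are finitely many coefficients $c_l$, real exponents $v_l$ and integers $m_l\ge0$ such that
$$J(h)=\sum_lc_l\,h^{v_l}(\log h)^{m_l}+O(h^\gamma)\qquad\text{as }h\to0.\tag{A.5}$$
This property is preserved by finite sums and by multiplication by powers of $h$.

We use Hironaka's (1964) theorem in the form stated by Atiyah (1970).

**Resolution theorem.** *Let $P\not\equiv0$ be real analytic near a point of $R^n$. Then the point has an open neighbourhood $\Omega$, and there are a real analytic manifold $\tilde\Omega$ and a proper analytic map $\pi:\tilde\Omega\to\Omega$, with two properties. First, $\pi$ is an analytic isomorphism over $\{P\ne0\}$. Second, near each point of $\tilde\Omega$, in suitable analytic coordinates centred at that point, $P\circ\pi$ is a monomial times a nonvanishing analytic function.*

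**Lemma 4.** *Let $G_0,G_1,G_2$ be finite products of members of a piecewise smooth family. Suppose that $G_0$ contains the factor $f$; the other two products may be empty. For any $\kappa\in C_c^\infty(R^{2k})$, the function*
$$J(h)=\iiint\kappa(u_1,u_2)\,G_0(x)\,G_1(x-hu_1)\,G_2(x-hu_2)\,du_1\,du_2\,dx$$
*has an expansion.*

*Proof.* Taking $x-hu_1$ and $x-hu_2$ as variables of integration shows that $J$ is continuous for $h>0$. It is therefore enough to prove (A.5) for almost all small $h$. We may also multiply the integrand by a smooth cutoff in $h$ that equals one near zero and has small support.

*Step 1: reduction to a compactly supported integral.* We show that $J$ is a finite sum of functions
$$I(h)=\int\Phi\big(\xi,h,P_1(\xi,h)_+^{\alpha_1},\dots,P_m(\xi,h)_+^{\alpha_m}\big)\,d\xi.\tag{A.6}$$
Here the $P_j$ are analytic on an open set, $\Phi$ is smooth, and $\Phi$ vanishes for $(\xi,h)$ outside a compact subset of that open set.

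Use a finite smooth partition of unity in $x$. One member is supported near infinity, and each of the others has compact support in a neighbourhood $O$ from part (a) of the Definition.

On such an $O$, put
$$\xi_0=\chi(x),\qquad\xi_l=\int_0^1\partial\chi(x-thu_l)\,u_l\,dt\quad(l=1,2),$$
where $\partial\chi$ is the Jacobian matrix. Then $\chi(x-hu_l)=\xi_0-h\xi_l$ and $\partial\xi_l/\partial u_l=\partial\chi(x-hu_l)$. Near the support of the integrand, including at $h=0$, the map $(x,u_1,u_2,h)\mapsto(\xi_0,\xi_1,\xi_2,h)$ is smooth and injective with nonsingular Jacobian. This change of variables gives (A.6), with the analytic functions $p_j(\xi_0)$ and $p_j(\xi_0-h\xi_l)$.

Near infinity, the integrand is either zero or a finite sum of terms $\Phi(x,u,h)\prod_jP_j(x,u,h)_+^{\alpha_j}$. Here the $P_j$ are polynomials, and $\Phi$ is a Schwartz function that has compact support in $(u,h)$ and vanishes for small $|x|$. Substitute $x=\xi/|\xi|^2$. Each $P_j$ becomes a polynomial divided by a power of $|\xi|^2$, and the Jacobian is $|\xi|^{-2k}$. For every $c$, the function $|\xi|^{-c}\Phi(\xi/|\xi|^2,u,h)$ extends smoothly by zero to $\xi=0$ and has compact support. This again gives (A.6).

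*Step 2: reduction to monomials.* Localize (A.6) by a further partition of unity in $(\xi,h)$, and discard any $P_j$ that vanishes identically. Apply the resolution theorem to $h\prod_jP_j$.

By unique factorization of convergent power series, $h$ and each $P_j$ separately become a monomial times a nonvanishing analytic function in the local coordinates $t$. A chart in which $h$ does not vanish contributes nothing for small $h$. In any other chart, absorb the nonvanishing factor of $h$ into one coordinate, so that
$$h=\pm t^{\mathbf n}=\pm\prod_it_i^{n_i},\qquad\mathbf n\ne0.$$
Since $\pi$ is proper, finitely many small coordinate cubes cover the preimage of the support. Take a smooth partition of unity subordinate to them.

On each open orthant of a cube, the signs of $h$, of the $P_j$ and of the Jacobian of $\pi$ are constant. So each $(P_j)_+^{\alpha_j}$ is either zero or a smooth function times a product of nonnegative powers of the $|t_i|$. Keep the orthants on which $h>0$ and reflect them onto the positive orthant.

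It follows that, near zero, the measure $I(h)\,dh$ on $h>0$ is a finite sum of images under $t\mapsto t^{\mathbf n}$ of measures $A(t)\,dt$ on the positive orthant. Each $A$ vanishes unless all $t_i<1$, and has the form
$$A(t)=\Psi\big((t_i^{\,\omega})_{i,\ \omega\in\mathcal E}\big),\tag{A.7}$$
where $\Psi$ is smooth and $\mathcal E$ is a finite set of positive numbers containing $1$.

*Step 3: the Mellin transform.* Fix $R>1$. Let $\mathcal S$ be the finite set of numbers below $R$ that are sums of elements of $\mathcal E$, with repetitions and the empty sum allowed. Put
$$Q(s)=\prod_{\beta\in\mathcal S}(s-\beta),\qquad\Theta_i=t_i\,\frac{\partial}{\partial t_i}.$$
The polynomial $Q$ has degree at least two. Each $\Theta_i$ maps functions of the form (A.7) to functions of that form.

Apply Taylor's formula to $\Psi$ in the block of variables $(t_i^\omega)_{\omega\in\mathcal E}$, for one index $i$ after another, to an order of at least $R/\min\mathcal E$. This writes $A$ as a finite sum of terms $A_\beta(t)\prod_it_i^{\beta_i}$ with $A_\beta$ of the form (A.7). For each $i$, either $\beta_i\ge R$, or else $\beta_i\in\mathcal S$ and $A_\beta$ does not depend on $t_i$. In the second case $Q(\Theta_i)$ annihilates the term. Consequently
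$$\tilde A:=\prod_iQ(\Theta_i)A=O\Big(\prod_it_i^R\Big).$$

Let $\mathcal M(\zeta)=\int(t^{\mathbf n})^\zeta A(t)\,dt$. For $\mathrm{Re}\,\zeta\ge0$, integration by parts has no boundary terms and gives
$$\mathcal M(\zeta)\prod_iQ(-n_i\zeta-1)=\int(t^{\mathbf n})^\zeta\tilde A(t)\,dt.$$
The right side is bounded and holomorphic for $\mathrm{Re}\,\zeta>-R/\max_in_i$. So $\mathcal M$ extends meromorphically to that half-plane. It has finitely many poles there, all real and negative, and it is $O(|\zeta|^{-2})$ at infinity.

By Fourier inversion in $\log h$, the image of $A(t)\,dt$ has density
$$\frac1{2\pi i}\int_{\mathrm{Re}\,\zeta=0}h^{-\zeta-1}\mathcal M(\zeta)\,d\zeta.$$
Take $R$ large and move the contour to a vertical line to the left of $-\gamma-1$ that contains no pole. The residues are finite sums of terms $c\,h^v(\log h)^m$ with $v$ real. The remaining integral is $O(h^\gamma)$. ■

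**Lemma 5.** *Suppose that $J$ has an expansion.*

*(a) If $J(h)\to0$ as $h\to0$, then $J(h)=O(h^\eta)$ for some $\eta>0$.*

*(b) If $J(h)\to+\infty$ as $h\to0$, then $J(h)\ge c\log(1/h)$ for small $h$.*

*(c) If $J$ is bounded and $J(h)\to0$, then for every $\gamma>0$ there is an $a\in\mathcal A$ with $|T_aJ(h)|\le Ch^\gamma$ on $\mathcal H$. This also holds when $J$ is vector valued.*

*Proof.* Collect equal terms in (A.5) and discard those with zero coefficient. Among the remaining terms, the dominant one has the smallest exponent and, given that exponent, the highest power of the logarithm. If $J\to0$, all exponents are therefore positive, which gives (a). If $J\to+\infty$, the dominant term has $v<0$, or $v=0$ and $m\ge1$, which gives (b).

For (c), define numbers $\pi_j$ by
$$\sum_j\pi_jt^j=\prod_l\Big(\frac{t-2^{-v_l}}{1-2^{-v_l}}\Big)^{m_l+1}.$$
Then $\sum_j\pi_j=1$. The operation $J(h)\mapsto J(h/2)-2^{-v}J(h)$ maps $h^v$ times a polynomial in $\log h$ to $h^v$ times a polynomial of lower degree. Hence $\sum_j\pi_jJ(2^{-j}h)=O(h^\gamma)$.

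Take $a(s)=\sum_j\pi_j2^{jD}1(s\le2^{-j})$. By (4), $a\in\mathcal A$ and
$$T_aJ(h)=\int\sum_j\pi_jJ(2^{-j}hs)\,\nu(ds)=O(h^\gamma).\qquad■$$

**Proof of Theorem 2.** Let
$$W(h)=\int\big(|d_h-d_{h/2}|^2+|q_h-q_{h/2}|^2\big)f.$$
The functions $d_{h/2}$ and $q_{h/2}$ are $d_h$ and $q_h$ computed with the kernel $2^kK(2u)$. After multiplying out, $h^2W(h)$, $h^2V(h)$ and each component of $h\,E\hat\delta_N(K,h)$ are therefore finite sums of integrals covered by Lemma 4. So $W$, $V$ and $b$ have expansions. By Lemmas 1(a) and 5(c),
$$\text{for every }\gamma>0\text{ there is an }a\in\mathcal A\text{ with }B(a,h)\le Ch^\gamma.\tag{A.8}$$

(a) By Lemma 1, $W(h)\to0$. By Lemma 5(a),
$$E|\psi_h-\psi_{h/2}|^2\le CW(h)=O(h^\eta).$$
Sum the $L^2$ norms over $h,h/2,h/4,\dots$ and use Lemma 1(c). This gives $E|\psi_h-\psi|^2=O(h^\eta)$. Together with (A.8), the conditions of Theorem 1(c) hold once $M$ is enlarged.

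(b) By Lemmas 1(b) and 5(b), $V(h_1)\ge cL$ for large $N$. The average $\bar V=N^{-1}\sum_i|d_{h_1}(x_i)|^2$ has mean $V(h_1)$. Since $|d_h|\le C/h$, its variance is at most $CN^{-1}h_1^{-2}V(h_1)=o(V(h_1))$. The conditional variance bound at the start of the proof of Theorem 1 does not use regularity, and it gives $\hat V^{1/2}\ge\bar V^{1/2}-O_p(1)$. So the conservative tuning is used with probability tending to one.

Take $\theta_N=\delta_0$ and $e=Y-\delta_0-b$. Then
$$E|e(r)|^2\le CN^{-1}E|U_r|^2\le CN^{-1}r^{-D}.$$
By Lemma 3, $P\big(Z(1)>L^2/\sqrt N\big)\to0$. Apply Lemma 2 with the weights from (A.8) and a dyadic $h$ of order $N^{-1/(2\gamma+D)}$. We obtain
$$\hat\delta_N^*-\delta_0=O_p\big(L^3N^{-\gamma/(2\gamma+D)}\big).$$
Since $\gamma$ is arbitrary, (b) follows.

(c) By Lemma 1(b), there is a $\varphi\in C_c^\infty$ with $\int\varphi^2f\le1$ and $|\int f^2\varphi'|>2c$. The two values of $\delta_0$ then differ by more than $2c/\sqrt N$. The Kullback–Leibler divergence between the two laws of the sample is at most $1/2$, so by Pinsker's inequality their total variation distance is at most $1/2$. No estimate can lie within $c/\sqrt N$ of both values. The two error probabilities therefore sum to at least $1/2$. ■

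**Proof of Theorem 3.** In this proof $D=k$. Lemmas 2, 3 and 5 hold for this value with the same proofs. Write $g=E(y|x)$, $m=E(w|x)$, $s=E(wy|x)$ and $K_h=h^{-k}K(\cdot/h)$.

The kernel of the U-statistic $\hat\theta_N(h)$ has second moment at most $Ch^{-k}$. So (2) holds for $\hat\theta_N(h)$ and $\theta_0$, with
$$\psi_h=\tfrac12\big\{wy\,K_h*f-w\,K_h*(fg)-y\,K_h*(fm)+K_h*(fs)\big\}(x).$$
The four convolutions are bounded and converge almost everywhere. Hence $\psi_h$ converges in mean square to
$$\psi=\tfrac12f\,\big\{(w-m)(y-g)+s-mg\big\},$$
which has mean $\theta_0$. The bias is thus bounded and tends to zero. It has an expansion by Lemma 4, so (A.8) holds. Moreover,
$$E|\psi_h-\psi_{h/2}|^2\le C\sum_{G\in\{f,fg,fm,fs\}}\int\big|(K_h-K_{h/2})*G\big|^2f.$$
The right side tends to zero and has an expansion, so it is $O(h^\eta)$. Summing over dyadic scales gives $E|\psi_h-\psi|^2=O(h^\eta)$.

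Now (A.4) holds with $\theta_N=\theta_0+\frac2N\sum_i(\psi_i-\theta_0)$, where $\psi_i$ is $\psi$ at the $i$th observation. The two displays in the proof of Theorem 1(c) then give $\hat\theta_N^*-\theta_N=o_p(N^{-1/2})$. ■

The last lemma converts convergence in probability into bounds on the kernel and on the bias. Write $\phi_\alpha(x)=(1-|x|^2)_+^\alpha/\Gamma(\alpha+1)$.

**Lemma 6.** *Under the hypothesis of Theorem 4, the truncated function $\bar\Lambda_N=\Lambda_N1(|\Lambda_N|\le N^{2-\rho})$ satisfies $\|\bar\Lambda_N\|_2=o(N^{1-\rho})$. Moreover, for each $\alpha>\alpha_0$,*
$$\int\bar\Lambda_N(u)\,u^{(1)}(\phi_\alpha*\phi_\alpha)(u)\,du-\int\phi_\alpha^2=o(N^{-\rho}).$$

*Proof.* Fix $\alpha>\alpha_0$. Put $t_N=N^{2-\rho}$ and $S_i=\sum_{j\ne i}\Lambda_N(x_i-x_j)$. Given the regressors, $\tilde\delta_N$ is normal with mean $m_N=\binom N2^{-1}\sum_iS_ix_i^{(1)}$ and variance $\binom N2^{-2}\sum_iS_i^2$. A $N(\mu,\sigma^2)$ variable has modulus at least $|\mu|+\sigma$ with probability above $0.15$. The hypothesis therefore implies
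$$m_N-\delta_0^{(1)}=o_p(N^{-\rho}),\qquad\sum_iS_i^2=o_p(t_N^2).\tag{A.9}$$

*The norm of the kernel.* In this part $i$ ranges over the indices up to $N/2$ and $j$ over the others. Let the $\bar x_j$ be independent copies of the $x_j$, and put
$$\Delta_{ij}=\Lambda_N(x_i-x_j)-\Lambda_N(x_i-\bar x_j).$$
Applying (A.9) to both samples gives $\sum_i(\sum_j\Delta_{ij})^2=o_p(t_N^2)$.

Since $x_j$ and $\bar x_j$ can be exchanged, the same holds for $X=\sum_i(\sum_j\sigma_j\Delta_{ij})^2$, where the $\sigma_j$ are independent symmetric signs. Given the regressors, $X$ has mean $\sum_{i,j}\Delta_{ij}^2$, and its second moment is at most three times the squared mean. By the Paley–Zygmund inequality, $X$ is at least half its conditional mean with probability at least $1/12$. Hence $\sum_{i,j}\Delta_{ij}^2=o_p(t_N^2)$.

If $|x_i|\le1/8$ and $|\bar x_j|\ge3/4$, then $\Lambda_N(x_i-\bar x_j)=0$. Therefore
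$$W_N=\sum_{i,j}\min\big\{\Lambda_N(x_i-x_j)^2/t_N^2,\,1\big\}\,1\big(|x_i|\le\tfrac18,\ |\bar x_j|\ge\tfrac34\big)\xrightarrow{p}0.$$
Let $\mu_N=N^2\int\min\{\Lambda_N^2/t_N^2,1\}$. The density is bounded, and it is bounded away from zero on $|x|\le5/8$. So $EW_N\ge c\mu_N$ and $EW_N^2\le C(\mu_N+\mu_N^2)$. A second use of the Paley–Zygmund inequality forces $\mu_N\to0$. Thus
$$\|\bar\Lambda_N\|_2^2\le t_N^2N^{-2}\mu_N=o(N^{2-2\rho}).$$

The probability that some pair of observations has $|\Lambda_N|>t_N$ is at most $C\mu_N$. So (A.9) remains true with $\bar\Lambda_N$ in place of $\Lambda_N$. We make this replacement from now on.

*The bias.* Apply the Hoeffding decomposition to $N^\rho m_N$. The degenerate part has variance at most $CN^{2\rho-2}\|\bar\Lambda_N\|_2^2\to0$. The linear part is a sum of $N$ independent centred variables, each bounded by $CN^{\rho-1}\|\bar\Lambda_N\|_2\to0$.

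Suppose that the variance of the linear part stayed away from zero along a subsequence. Its standardization would then be asymptotically normal by Lindeberg's theorem, contradicting the first part of (A.9). So that variance tends to zero, and $Em_N-\delta_0^{(1)}=o(N^{-\rho})$.

Finally, $\delta_0^{(1)}=\int f^2$. The symmetry $(x_1,x_2)\mapsto(-x_2,-x_1)$ gives
$$Em_N=2E\big(\bar\Lambda_N(x_1-x_2)\,x_1^{(1)}\big)=\int\bar\Lambda_N(u)\,u^{(1)}(f*f)(u)\,du.$$
Since $f$ is a constant multiple of $\phi_\alpha$, the lemma follows. ■

**Proof of Theorem 4.** The claimed bound lies in $(0,1)$, so it suffices to consider $0<\rho<1$. Put $v=2\alpha+1$ and $v_0=2\alpha_0+1$. We continue the bias analytically in $v$.

The Fourier transform of $\phi_\alpha$ is $\pi^{k/2}j(|\xi|)$, where
$$j(r)=(r/2)^{-\mu}J_\mu(r),\qquad\mu=(v+k-1)/2,$$
and $J_\mu$ is the Bessel function. We use three standard facts (Watson, 1944), with dots denoting derivatives in $r$:

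* $j$ is entire in $(v,r^2)$;
* $\ddot j+(v+k)\dot j/r+j=0$;
* $j$ and $\dot j$ are $O(r^{-(\mathrm{Re}\,v+k)/2})$ as $r\to+\infty$, locally uniformly in complex $v$.

For $G=j^2$ they imply
$$\dot G,\ \ddot G=O(r^{-\mathrm{Re}\,v-k}),\qquad\dddot G+4\dot G=O(r^{-\mathrm{Re}\,v-k-1}).$$

Let $\Psi_v(u)=u^{(1)}(4-|u|^2)(\phi_\alpha*\phi_\alpha)(u)$. Its Fourier transform is a constant, not depending on $v$, times
$$\frac{\partial}{\partial\xi^{(1)}}(4+\Delta)\,G(|\xi|)=\frac{\xi^{(1)}}r\Big(\dddot G+4\dot G+\frac{k-1}r\ddot G-\frac{k-1}{r^2}\dot G\Big),\qquad r=|\xi|,$$
where $\Delta$ is the Laplacian. This expression is entire in $v$ and is $O\big((1+|\xi|)^{-\mathrm{Re}\,v-k-1}\big)$, locally uniformly in $v$. By Plancherel's theorem, $\Psi_v$ extends to a holomorphic function of $v$, with values in $L^2(R^k)$, on the half-plane $\mathrm{Re}\,v>-D/2$.

We also have
$$\int\phi_\alpha^2=\frac{\pi^{k/2}\,\Gamma(v)}{\Gamma(\frac{v+1}2)^2\,\Gamma(v+\frac k2)}.$$
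Dividing the expression in Lemma 6 by $\Gamma(v)$ therefore gives the function
$$H_N(v)=\frac1{\Gamma(v)}\int\frac{\bar\Lambda_N(u)}{4-|u|^2}\,\Psi_v(u)\,du-\frac{\pi^{k/2}}{\Gamma(\frac{v+1}2)^2\,\Gamma(v+\frac k2)},$$
which is holomorphic on $\mathrm{Re}\,v>-D/2$. It has three properties:

1. $|H_N|\le CN^{1-\rho}$ on each compact subset of the half-plane, by Lemma 6.
2. $H_N(v)=o(N^{-\rho})$ for each real $v>v_0$, by Lemma 6.
3. $H_N(0)=-\pi^{k/2-1}/\Gamma(k/2)$ for every $N$, because $1/\Gamma$ vanishes at zero.

Set $v(\zeta)=(v_0+D/2)\sin\zeta-D/2$. This maps the strip $0<\mathrm{Re}\,\zeta<\pi$ into the half-plane. It maps the line $\mathrm{Re}\,\zeta=\pi/2$, apart from one point, into $(v_0,\infty)$. It maps $\zeta_0=\arcsin\big(D/(D+2v_0)\big)$ to zero.

For small $\epsilon>0$, consider the rectangle $\epsilon\le\mathrm{Re}\,\zeta\le\pi/2$, $|\mathrm{Im}\,\zeta|\le1/\epsilon$. Let $\varpi_\epsilon$ be the harmonic measure of its right side, seen from $\zeta_0$. The functions
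$$u_N(\zeta)=\frac{\log|H_N(v(\zeta))|}{\log N}$$
are subharmonic and are bounded above on the rectangle uniformly in $N$. Their upper limit is at most $1-\rho$ everywhere on the rectangle, and at most $-\rho$ almost everywhere on its right side. Also $u_N(\zeta_0)\to0$.

Bound $u_N(\zeta_0)$ by its average against harmonic measure and apply Fatou's lemma. This gives
$$0\le-\rho\,\varpi_\epsilon+(1-\rho)(1-\varpi_\epsilon)=1-\rho-\varpi_\epsilon.$$
As $\epsilon\to0$, $\varpi_\epsilon$ tends to the harmonic measure of the right side of the strip $0<\mathrm{Re}\,\zeta<\pi/2$, which is $2\zeta_0/\pi$. Hence
$$\rho\le1-\frac{2\zeta_0}\pi=\frac2\pi\arccos\frac D{D+2v_0},$$
as claimed.

For $\alpha_0=1/3$ the ratio is $(3k+6)/(3k+16)$. It exceeds $1/\sqrt2$ when $k\ge7$, so the bound is then below $1/2$. A root-$N$ consistent estimator would satisfy the hypothesis for every $\rho<1/2$, which is impossible. ■
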